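# Stable Fluctuations and the Almost Sure Rate of Pairwise Averaging in Large Fully Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A peer-to-peer network can find the mean of its data by letting random pairs of nodes average their values. Kowalczyk, Jelasity and Eiben showed that on $n$ fully connected nodes, $k$ such operations multiply the expected variance by $(1-1/n)^k$. This paper determines how the variance itself behaves as $n\to\infty$. For arbitrary nonconstant data and all $k\ge n\lceil\log^2n\rceil$, we find the asymptotics of its moments of every order $q\in(0,3/2)$. If every node carries a vanishing share of the initial variance, the ratio of the variance to its expectation after $tn^{3/2}$ operations converges, in finite-dimensional distributions, to the stochastic exponential of a $3/2$-stable process. Dominant nodes contribute an explicit independent factor. Finally, if $n$ is not a power of two, almost every run that does not reach the exact mean in finite time reduces the variance at the exponential rate $1/n+(\gamma+o(1))n^{-3/2}$, where $\gamma=\frac23\sqrt{2/\pi}\,(1-\log2)$.

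## 1 Introduction

In a fully distributed network the data are scattered over many agents, each of which may hold a single number. Many statistics of such data reduce to means, and a mean can be found by repeatedly replacing two randomly selected values by their average. Kowalczyk, Jelasity and Eiben [15, Lemma 1] proved that with $n$ agents the variance $\mathrm{Var}_k$ of the values after $k$ operations satisfies

$$E[\mathrm{Var}_k]=(1-1/n)^k\,\mathrm{Var}_0. \tag{1}$$

This is an average over all runs, whereas a network executes only one.

Mean square analysis has since been extended to general graphs [1, 7], and Fagnani and Zampieri [13] supported it by concentration results for large networks. For the present model, Chatterjee, Diaconis, Sly and Zhang [9] found a cutoff in the $L^1$ distance. They also observed that

$$M_k=\mathrm{Var}_k/E[\mathrm{Var}_k]$$

is a martingale, and therefore converges. Bénézit, Dimakis, Thiran and Vetterli [4] measure a single run by its almost sure decay rate. They note that the decay is at least as fast as in (1), and describe bounds in the other direction as an open problem. The process is also known in physics as an inelastic Maxwell model [2, 3], whose correlations were calculated to order $1/n$ in [11].

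The aim of this paper is to find the distribution of $M_k$ and its almost sure decay rate for large $n$. The answers involve the quantities

$$c=\frac{4\sqrt2\,(1-\log 2)}{3\pi},\qquad \Psi(q)=c\,\frac{\Gamma(3/2-q)}{\Gamma(-q)},\qquad \gamma=c\,\Gamma(3/2)=0.1632\ldots,$$

where logarithms are natural and $\Psi(1)=0$. There are three results.

- **Moments (Theorem 1).** For $0<q<3/2$, nonconstant data and $k\ge n\lceil\log^2n\rceil$, the moment $E[M_k^q]$ is an explicit factor depending on the data, times $\exp\{(\Psi(q)+o(1))kn^{-3/2}+o(1)\}$. Equation (1) corresponds to $q=1$.
- **Distribution (Theorem 2).** If the agents' ordered shares of the initial variance converge, then $M_{\lfloor tn^{3/2}\rfloor}$ has explicit limiting finite-dimensional distributions, driven by a $3/2$-stable process. This tells us exactly when, for $k\ge n\lceil\log^2n\rceil$, equation (1) describes a typical run.
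- **Almost sure rate (Theorem 3).** If $n$ is not a power of two, then almost surely the variance either becomes zero or satisfies $k^{-1}\log\mathrm{Var}_k\to\lambda_n$, where $\lambda_n=-1/n-(\gamma+o(1))n^{-3/2}$.

Stable fluctuations on a polynomial time scale were predicted for so-called semi-pushed fronts by Birzu, Hallatschek and Korolev [5], and proved for a branching Brownian motion by Tourniaire [17]. The phenomenon here is analogous, but our agents interact and we do not use those results.

Section 2 specifies the model and recalls its infinite version. Section 3 proves the three theorems. Section 4 applies them to the data sets used in [15], and Section 5 is a summary.

## 2 The Pairwise Averaging Model

### 2.1 Specifications of the Model

Averaging preserves the mean, so we subtract it and work in $V=\{x\in\mathbb R^n:\sum_ix_i=0\}$. We write $|x|$ for the Euclidean norm and $\sigma(x)^2=|x|^2/n$ for the variance. Averaging the values of agents $i$ and $j$ is the orthogonal projection

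$$A_{ij}=\mathrm{Id}-\tfrac12(e_i-e_j)(e_i-e_j)^T .$$

As in [15], the two agents $I,J$ are drawn independently and uniformly. Let $A=A_{IJ}$, and let $A_1,A_2,\dots$ be independent copies of $A$. A *run* starts from $x(0)\in V\setminus\{0\}$ and follows $x(k)=A_kx(k-1)$. With $\rho=1-1/n$ we put

$$z(k)=\rho^{-k/2}\,\frac{x(k)}{|x(0)|},\qquad M_k=|z(k)|^2,\qquad p_i=z_i(0)^2 .$$

Thus $p_i$ is the share of agent $i$ in the initial variance. By (1), $M_k$ is a nonnegative martingale with $M_0=1$.

One operation rarely removes most of the variance:

$$P(|Ax|<|x|/2)\le 2/n^2. \tag{2}$$

Indeed, $|A_{ij}x|<|x|/2$ means that $x$ makes an angle of less than $30^\circ$ with the line spanned by $e_i-e_j$. These lines are at least $60^\circ$ apart, so at most one unordered pair qualifies.

Throughout,

$$h=\lceil\log^2n\rceil,\qquad m=hn,$$

and estimates are meant for sufficiently large $n$. Constants $C$, and constants in $O(\cdot)$, do not depend on $n$, $k$ or the data. They may depend on the order $q$ of a moment.

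### 2.2 An Example: The Infinite Network

Let $\chi_x(\xi)=n^{-1}\sum_je^{\mathrm i\xi x_j}$ be the characteristic function of the values. It is $\sigma(x)$-Lipschitz, and

$$E[\chi_{Ax}(\xi)]-\chi_x(\xi)=\tfrac2n\big(\chi_x(\xi/2)^2-\chi_x(\xi)\big). \tag{3}$$

If time is counted in cycles of $n$ operations, the infinite network is therefore described by

$$\partial_tu_t(\xi)=2u_t(\xi/2)^2-2u_t(\xi). \tag{4}$$

This equation has a classical branching representation, in the manner of McKean [16]. Grow a tree from a single leaf, each leaf splitting in two at rate 2. For $|u_0|\le1$ put

$$\Phi_tu_0(\xi)=E\prod_{\text{leaves at time }t}u_0\big(2^{-\text{depth}}\,\xi\big). \tag{5}$$

Conditioning on the first split shows that (5) solves (4). By Gronwall's inequality it is the only solution with this initial value that is bounded by 1. The expected number of leaves of depth $j$ at time $t$ is

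$$e^{-2t}(4t)^j/j!\,. \tag{6}$$

Baldassarri, Marini Bettolo Marconi and Puglisi [2] found the self-similar solution

$$\varphi(\xi)=(1+|\xi|)e^{-|\xi|},\qquad \Phi_t\varphi(\xi)=\varphi(e^{-t/2}\xi),$$

which can be checked by substitution in (4). It is the characteristic function of the law $\mu$ with density $2/(\pi(1+y^2)^2)$, a rescaled Student distribution. Equivalently,

$$\varphi(\xi)=E[e^{-\xi^2W/2}],$$

where $1/W$ is a chi-square variable with three degrees of freedom. We have $E[W]=1$ and $E[W^q]=2^{-q}\Gamma(3/2-q)/\Gamma(3/2)$ for $q<3/2$. For the connection between this law and martingales on the tree, see [10].

A finite network follows (4) for any fixed number of cycles; see [8] for a limit theorem of this kind. We need the following uniform version.

**Lemma 1.** *For every integer $T\ge1$ and every $\varepsilon>0$ there is $c_1>0$ such that, for all large $n$, all $x(0)$ and all $\xi$,*

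$$P\big(|\chi_{x(Tn)}(\xi)-\Phi_T\chi_{x(0)}(\xi)|>\varepsilon\big)\le e^{-c_1n}.$$

**Proof.** Let $u_t=\Phi_t\chi_{x(0)}$. By (4), its second time derivative is bounded by an absolute constant. The martingale part of $\chi_{x(k)}(2^{-j}\xi)$ has increments of modulus at most $8/n$. Let $\eta_j\le8T$ be its largest modulus for $k\le Tn$. By (3) and (4), the quantity $D_k=\sum_{j\ge0}2^{-j}|\chi_{x(k)}-u_{k/n}|(2^{-j}\xi)$ satisfies

$$D_k\le\sum_j2^{-j}\eta_j+\frac{CT}n+\frac{10}n\sum_{l<k}D_l .$$

Hence $D_{Tn}\le e^{10T}(\sum_j2^{-j}\eta_j+CT/n)$. The terms with $j$ above a threshold depending only on $T$ and $\varepsilon$ contribute at most $\varepsilon/2$. Azuma's inequality bounds each of the finitely many others. ∎

## 3 Calculating the Statistics of the Variance

The distribution of a single increment of $M_k$ is sensitive to a few unusually large values. We will work with a function of the state that already accounts for the future effect of such values. Let $W_1,W_2,\dots$ be independent copies of $W$, independent of the run, and define

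$$Y(z)=\sum_iz_i^2W_i,\qquad F(z)=E[e^{-Y(z)/2}]=\prod_i\varphi(z_i).$$

For branching particles that do not interact, products of this kind are martingales, an idea going back to [16]. Here the interaction gives $F$ a drift of order $n^{-3/2}$, from which all three theorems will be derived.

Put $g(s)=-\log\varphi(s)=|s|-\log(1+|s|)$. The function $g(\sqrt s)$ is concave and vanishes at zero, so it is subadditive. Together with the expansion of the logarithm this gives

$$0\le s^2/2-g(s)\le|s|^3/3,\qquad e^{-|z|^2/2}\le F(z)\le\varphi(|z|). \tag{7}$$

### 3.1 A Single Operation

The interaction of two values is measured by

$$K(a,b)=|a+b|^3-|a|^3-|b|^3-3ab(|a|+|b|).$$

This is zero if $ab\ge0$. It equals $6|a|b^2-2|b|^3$ if $ab<0$ and $|b|\le|a|$. Thus $0\le K(a,b)\le6|ab|^{3/2}$, and for every $z\ne0$,

$$\kappa(z):=\frac1{n^2}\sum_{i,j}K\Big(\frac{z_i}{\sigma(z)},\frac{z_j}{\sigma(z)}\Big)\in[0,6].$$

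Because $\kappa$ is bounded, the next estimate is useful in every state, however unevenly the variance is shared.

**Lemma 2.** *Let $z\in V\setminus\{0\}$ and $z'=\rho^{-1/2}Az$. Then*

$$E[F(z')]-F(z)=\frac{\kappa(z)\,|z|^3F(z)}{12\,n^{3/2}}+O\big(n^{-7/4}\min(|z|^3,1)\big).$$

*In particular, $|E[F(z')]-F(z)|\le Cn^{-3/2}$ for all $z\in V$.*

**Proof.** Let $r=|z|$. If $r>n^{1/16}$, then (2) and (7) show that $E[F(z')]$, $F(z)$ and $r^3F(z)$ are all $O(n^{-2})$, and we are done. So let $r\le n^{1/16}$, and put $w=\rho^{-1/2}z$. Then $z'=Aw$ and

$$F(A_{ij}w)=F(w)R(w_i,w_j),\qquad R(a,b)=\frac{\varphi((a+b)/2)^2}{\varphi(a)\varphi(b)} .$$

Let $f(a)=a^2/(1+|a|)$ and $\tilde f(a)=\operatorname{sgn}(a)f(a)$, and put

$$R_1(a,b)=1+\frac{f(a)+f(b)}4+\frac{K(a,b)}{12}+\frac{b\tilde f(a)+a\tilde f(b)-2ab}4 .$$

We claim that $R-R_1=O(a^2b^2)$ whenever $\min(|a|,|b|)\le1$.

Both functions are invariant under exchanging $a,b$ and under changing both signs. We may therefore assume $|b|\le\min(a,1)$. With $t=a/(1+a)$ we have exactly

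$$R(a,b)=\frac{e^{-b}}{\varphi(b)}\Big[\Big(1+\frac b2\Big)^2+\frac{at}4-t\Big(\frac b2+\frac{b^2}4\Big)\Big].$$

The first factor is $1-b+b^2-\frac23b^3-\frac13|b|^3+O(b^4)$. Since $t\le a$ and $|b|\le a$, multiplying out gives

$$R=1+\frac{b^2}4+\frac{b^3}{12}-\frac{|b|^3}3+\frac{at}4(1-b)-t\Big(\frac b2-\frac{b^2}4\Big)+O(a^2b^2).$$

In the same range $f(a)=\tilde f(a)=at$ and $K=3ab^2-3ab|b|+b^3-|b|^3$, so

$$R_1=1+\frac{b^2}4+\frac{b^3}{12}-\frac{|b|^3}3+\frac{at}4(1+b)-\frac{ab}2+\frac{ab^2}4+O(a^2b^2).$$

The identity $t=a-at$ now proves the claim.

If both $|w_i|$ and $|w_j|$ exceed 1, then $F(w)R=F(A_{ij}w)\le1$ and $F(w)|R_1|\le C(1+|w|^3)\varphi(|w|)\le C$. So for all pairs,

$$F(w)\,|R-R_1|(w_i,w_j)\le Cw_i^2w_j^2.$$

We average over $i,j$. The last term of $R_1$ disappears because $\sum_iw_i=0$, and we get

$$E[F(z')]=F(w)\Big[1+\frac1{2n}\sum_if(w_i)+\frac{\kappa(z)|w|^3}{12n^{3/2}}\Big]+O(r^4/n^2). \tag{8}$$

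To compare this with $F(z)$, write $F(\sqrt s\,w)=e^{-G(s)}$. Then $G'(s)=\frac12\sum_iw_i^2/(1+\sqrt s|w_i|)$, so $G'=O(r^2)$ and $G''=O(r^3)$ on $[\rho,1]$. Taylor's formula at $s=1$ yields

$$F(z)=e^{-G(\rho)}=F(w)\Big[1+\frac1{2n}\sum_if(w_i)\Big]+O\big((r^3+r^4)/n^2\big). \tag{9}$$

Also $|F(w)-F(z)|\le Cr^2\varphi(r)/n\le C/n$, and hence $|w|^3F(w)=r^3F(z)+O(r^3/n)$. Subtracting (9) from (8) gives the stated main term with error $O((r^3+r^4)/n^2)$. For $r\le n^{1/16}$ this is $O(n^{-7/4}\min(r^3,1))$. The last assertion follows because $r^3\varphi(r)$ is bounded. ∎

Powers and logarithms of $Y(z)$ are integrals of its Laplace transform. Their drifts will therefore involve

$$\beta_q(z)=\frac{\sqrt2}6\,\kappa(z)\int_0^\infty F\big(\sqrt{2\theta}\,z/|z|\big)\,\theta^{1/2-q}\,d\theta,\qquad0\le q<3/2 .$$

We can evaluate $\beta_q$ when the values resemble a sample from $\mu$. To measure the resemblance, put $d(0)=\infty$ and otherwise

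$$d(z)=\max_i\frac{z_i^2}{|z|^2}+\int_0^\infty\big|\chi_z(\xi/\sigma(z))-\varphi(\xi)\big|e^{-\xi}\,d\xi .$$

**Lemma 3.** *Let $0\le q<3/2$. The function $\beta_q$ is bounded uniformly in $n$, and $E[Y(z)^q]/|z|^{2q}$ lies between $1$ and $E[W^q]$. Along any sequence of states with $d(z)\to0$,*

$$\beta_q(z)\to c\,\Gamma(3/2-q),\qquad E[Y(z)^q]/|z|^{2q}\to1 .$$

**Proof.** The bounds follow from (7) and Jensen's inequality. Let $d(z)\to0$. By (7), $F(\sqrt{2\theta}z/|z|)\to e^{-\theta}$, so the integral in $\beta_q$ tends to $\Gamma(3/2-q)$ by dominated convergence. It also follows that $Y(z)/|z|^2\to1$ in probability. The $q$th moments converge because a higher moment is bounded.

The functions $\chi_z(\cdot/\sigma(z))$ are 1-Lipschitz, so they converge pointwise to $\varphi$. Hence the empirical law of the numbers $z_i/\sigma(z)$ converges weakly to $\mu$. The bound $K^{4/3}\le6^{4/3}a^2b^2$ gives uniform integrability, so $\kappa(z)\to\iint K\,d\mu\,d\mu$.

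From $|a|^3=\frac{12}\pi\int_0^\infty(\cos a\xi-1+a^2\xi^2/2)\,\xi^{-4}d\xi$ we obtain

$$\frac{K(a,b)+K(a,-b)}2=\frac{12}\pi\int_0^\infty(1-\cos a\xi)(1-\cos b\xi)\,\frac{d\xi}{\xi^4}.$$

The law $\mu$ is symmetric, and $1-\varphi(\xi)=\xi^2\int_0^1se^{-s\xi}ds$ for $\xi\ge0$. Therefore

$$\iint K\,d\mu\,d\mu=\frac{12}\pi\int_0^\infty\frac{(1-\varphi(\xi))^2}{\xi^4}\,d\xi=\frac{12}\pi\int_0^1\!\!\int_0^1\frac{st}{s+t}\,ds\,dt=\frac{8(1-\log2)}\pi .$$

Multiplying by $\sqrt2/6$ gives $c$. ∎

### 3.2 Forgetting the Data

We next show that $d$ becomes small within $m$ operations, whatever the data. The run first acquires a bounded standardized moment of order $5/2$. After that we can use a contraction argument for characteristic functions that is standard for equations such as (4); see [6].

**Lemma 4.** *For every $\varepsilon>0$, we have $\sup_{x(0)\ne0}P(d(x(m))>\varepsilon)\to0$ as $n\to\infty$.*

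**Proof.** Fix an integer $T\ge1$ and $\delta\in(0,1)$, and let $l=m-Tn$. Applying (7) and Lemma 2 to $z(k)/\sqrt\delta$, we get

$$P(M_l\le\delta)\le\sqrt e\,E\big[F(z(l)/\sqrt\delta)\big]\le\sqrt e\,\varphi(\delta^{-1/2})+O(mn^{-3/2}).$$

Let $S_k=\sum_i|z_i(k)|^{5/2}$. Since $|a+b|^{5/2}\le(a+b)^2(|a|^{1/2}+|b|^{1/2})$ and the values have mean zero, the average of $|z_i(k)+z_j(k)|^{5/2}$ over $i,j$ is at most $2S_k/n+2(M_k/n)^{5/4}$. Using $2-2^{-1/2}-5/4>1/25$, we find

$$\begin{aligned}E[S_{k+1}\mid z(k)]&\le\rho^{-5/4}\Big[\Big(1-\frac{2-2^{-1/2}}n\Big)S_k+2^{-1/2}\Big(\frac{M_k}n\Big)^{5/4}\Big]\\&\le\Big(1-\frac1{25n}\Big)S_k+\Big(\frac{M_k}n\Big)^{5/4}.\end{aligned}$$

Let $\tau$ be the first time that $M_k>1/\delta$. Then $P(\tau<\infty)\le\delta$ by the maximal inequality, and iteration gives

$$E[S_l;\tau>l]\le e^{-l/(25n)}+25\,\delta^{-5/4}n^{-1/4}.$$

The first term is $o(n^{-1/4})$. The standardized vector $y=x(l)/\sigma(x(l))$ satisfies $n^{-1}\sum_i|y_i|^{5/2}=n^{1/4}S_l/M_l^{5/4}$. For $L\ge1$, it follows that

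$$x(l)\ne0\quad\text{and}\quad n^{-1}\textstyle\sum_i|y_i|^{5/2}\le L \tag{10}$$

holds except with probability $\sqrt e\,\varphi(\delta^{-1/2})+\delta+25\delta^{-5/2}/L+o(1)$. The limit of this bound does not depend on $T$. It can be made arbitrarily small by choosing $\delta$ and then $L$.

Now restart the run from a vector $y$ satisfying (10), and follow it for $Tn$ operations. In the rest of the proof, $o(1)$ terms are uniform in $y$ for fixed $T$ and $L$.

Averaging never increases the largest absolute value, and $\max_iy_i^2\le(nL)^{4/5}$. So in the restarted run $\max_iz_i(k)^2=o(1)$ deterministically for $k\le Tn$. The conditional variance of $M_{k+1}$ is at most $Cn^{-1}\sum_iz_i(k)^4=o(1/n)M_k$. Hence $M_{Tn}\to1$ in probability. Consequently the first term of $d$ tends to zero and the final standard deviation tends to $e^{-T/2}$, both in probability.

By the Lipschitz property, Lemma 1 and dominated convergence, the second term of $d$ differs from

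$$\int_0^\infty\big|\Phi_T\chi_y(e^{T/2}\xi)-\Phi_T\varphi(e^{T/2}\xi)\big|e^{-\xi}\,d\xi \tag{11}$$

by a quantity tending to zero in probability. The first two moments of $y$ and $\mu$ agree, so $|\chi_y(\xi)-\varphi(\xi)|\le CL|\xi|^{5/2}$ for all $\xi$. Comparing the products in (5) factor by factor and using (6), we bound (11) by

$$CL\,e^{5T/4}\sum_je^{-2T}\frac{(4T)^j}{j!}2^{-5j/2}=CL\,e^{(5/4-2+2^{-1/2})T}\le CL\,e^{-T/25}.$$

Here $C$ is absolute, so the bound is below $\varepsilon/2$ for large $T$. ∎

### 3.3 Moments

The data are forgotten in $m$ operations, while the drift needs about $n^{3/2}$ operations to have an effect. This separation lets us extend (1) to other moments, with no upper restriction on $k$.

**Theorem 1.** *For every $q\in(0,3/2)$ there is a sequence $\varepsilon_n\to0$ such that, for all large $n$, all nonconstant data and all $k\ge m$,*

$$\left|\log\frac{E[M_k^q]}{E\big[(\sum_ip_iW_i)^q\big]}-\Psi(q)\frac k{n^{3/2}}\right|\le\varepsilon_n\Big(1+\frac k{n^{3/2}}\Big).$$

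**Proof.** For $q=1$ this is (1). For $q\neq1$ and $y\ge0$ we have

$$y^q=\frac1{\Gamma(-q)}\int_0^\infty\big(e^{-\theta y}-1+\theta y\,\mathbf 1_{q>1}\big)\theta^{-1-q}\,d\theta .$$

Put $a_k=E[Y(z(k))^q]$, so that $a_0=E[(\sum_ip_iW_i)^q]$. We substitute $Y(z(k+1))$ and $Y(z(k))$ for $y$, take expectations and subtract. The linear terms cancel because $M_k$ is a martingale. Since $\min(\theta^{3/2},1)\theta^{-1-q}$ is integrable, Lemma 2 applied to $\sqrt{2\theta}\,z(k)$ gives

$$a_{k+1}-a_k=n^{-3/2}\,E\Big[M_k^q\Big(\frac{\beta_q(z(k))}{\Gamma(-q)}+O(n^{-1/4})\Big)\Big]. \tag{12}$$

The state $z(k)=0$ contributes zero to both sides.

By Lemma 3, $a_k$ and $E[M_k^q]$ agree up to constant factors. Thus (12) implies $a_{k+1}=a_k(1+O(n^{-3/2}))$. In particular $a_m=a_0(1+o(1))$, and $E[M_m^q]$ is bounded above and away from zero, uniformly in the data.

The same holds for a larger exponent $q'<3/2$. Hölder's inequality and Lemma 4 then show that for each $\varepsilon>0$,

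$$E[M_k^q;\,d(z(k))>\varepsilon]=o(1)\,E[M_k^q] \tag{13}$$

for $k=m$, uniformly in the data. Conditioning on the state at time $k-m$ extends (13) uniformly to all $k\ge m$.

Combining (12), (13) and Lemma 3, we obtain uniformly for $k\ge m$

$$a_{k+1}=a_k\big(1+(\Psi(q)+o(1))n^{-3/2}\big),\qquad E[M_k^q]=(1+o(1))a_k .$$

Taking logarithms and summing completes the proof. ∎

The range of $q$ cannot be extended upwards. Since $\Psi(q)\to\infty$ as $q\uparrow3/2$, Jensen's inequality rules out any bound $\log E[M_k^q]\le C(1+kn^{-3/2})$ for $q\ge3/2$.

### 3.4 The Limit Distribution

The function $\Psi$ identifies the limiting process. Let $Z_t$ be the centered $3/2$-stable Lévy process with only positive jumps and Lévy measure

$$\nu(dw)=\frac{3c}{4\sqrt\pi}\,w^{-5/2}\,dw,\qquad w>0.$$

Its stochastic exponential, the solution of $d\mathcal E_t=\mathcal E_{t-}\,dZ_t$ with $\mathcal E_0=1$, is

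$$\mathcal E_t=e^{Z_t}\prod_{s\le t}(1+\Delta Z_s)e^{-\Delta Z_s}>0 .$$

The process $\log\mathcal E_t$ is again a Lévy process. For $0<q<3/2$, the Lévy–Khintchine formula and two integrations by parts give

$$\begin{aligned}\frac1t\log E[\mathcal E_t^q]&=\int\big((1+w)^q-1-qw\big)\,\nu(dw)\\&=\frac{c\,q(q-1)}{\sqrt\pi}\int_0^\infty(1+w)^{q-2}w^{-1/2}\,dw=c\,q(q-1)\frac{\Gamma(3/2-q)}{\Gamma(2-q)}=\Psi(q).\end{aligned} \tag{14}$$

**Theorem 2.** *Order the agents so that $p_1\ge p_2\ge\cdots$, and suppose that $p_i\to p_i^\infty$ for each $i$ as $n\to\infty$. Let*

$$Y_\infty=1+\sum_ip_i^\infty(W_i-1)$$

*be independent of $\mathcal E$.*

*(a) If $k_n\ge m$ and $k_n/n^{3/2}\to t\in[0,\infty)$, then $M_{k_n}\to Y_\infty\mathcal E_t$ in distribution.*

*(b) The finite-dimensional distributions of $(M_{\lfloor tn^{3/2}\rfloor})_{t>0}$ converge to those of $(Y_\infty\mathcal E_t)_{t>0}$.*

Every sequence of nonconstant data has a subsequence satisfying the hypothesis.

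**Proof.** We have

$$\log E\big[e^{-\theta\sum_ip_iW_i}\big]=-\theta+\sum_i\big(\theta p_i-g(\sqrt{2\theta p_i})\big).$$

By (7) and $p_i\le1/i$, the $i$th summand is at most $(2\theta/i)^{3/2}$ in absolute value. Dominated convergence gives $\sum_ip_iW_i\to Y_\infty$ in distribution. Moments of order below $3/2$ converge too, by the bound in Lemma 3.

Theorem 1 and (14) now yield $E[M_{k_n}^q]\to E[(Y_\infty\mathcal E_t)^q]$ for all $q\in(0,3/2)$. The sequence $M_{k_n}$ is tight, and by uniform integrability every subsequential limit has these moments. Moments on an open interval of positive orders determine a probability law on $[0,\infty)$, by uniqueness of the Mellin transform. This proves (a).

For (b), let $0<s<t$, $k=\lfloor sn^{3/2}\rfloor$ and $k'=\lfloor tn^{3/2}\rfloor$. Since $Y_\infty\mathcal E_s>0$, part (a) shows that $x(k-m)\ne0$ with probability tending to one. Lemma 4 then gives $d(x(k))\to0$ in probability.

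Part (a) holds with $Y_\infty=1$ for every sequence of starting states with $d\to0$. By the Markov property, the conditional law of $M_{k'}/M_k$ given the run up to time $k$ therefore converges in probability to the law of $\mathcal E_{t-s}$. Induction on the number of time points finishes the proof. ∎

### 3.5 Sudden Drops of the Variance

Theorem 2 does not yet give the almost sure rate. In an infinitely long run every rare event occurs, and a single operation can reduce the variance by an arbitrarily large factor. If $n$ is a power of two, the variance even becomes zero eventually [9]. We will show that for other $n$ such drops have a negligible effect.

In this subsection $n$ is not a power of two. A *peak run* is a run started from $e_i-\mathbf 1/n$, for some $i$, where $\mathbf 1$ is the vector of ones. Each of its values at time $k$ is an integer multiple of $2^{-k}$ minus $1/n$. Since $1/n$ is not a dyadic fraction,

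$$2^{-k}/n\le|x(k)|\le1 . \tag{15}$$

We will see that a large drop forces earlier states to be almost orthogonal to vectors determined by the later operations. To show that this is unlikely, we first prove that the values are well spread on many scales.

Let $Q_j$ be the number of leaves of depth $j$ in the tree of Section 2.2 at time 1. By (6), $E[Q_3]=E[Q_4]=32/(3e^2)>1$. The generating functions of $Q_3$ and $Q_4$ thus have slope greater than one at the point 1. So we can fix $\alpha\in(3/4,1)$ and $\eta>0$ with

$$E[\alpha^{Q_j}]\le\alpha-2\eta,\qquad j=3,4. \tag{16}$$

Put $\Omega=8^{h^2}$. We call $x\neq0$ *spread* if there is $\omega\in(0,\Omega]$ such that $|\chi_x(\xi/\sigma(x))|\le\alpha$ for all $\xi\in[\omega,n^3\omega]$.

**Lemma 5.** *In a peak run, for every $s\ge n^2$, the state $x(s)$ is spread with probability at least $1-n^{-3}$.*

**Proof.** Consider the condition

$$|\chi_x(\xi/\sigma(x))|\le\alpha\quad\text{for all }\xi\in[1,2]. \tag{17}$$

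Since $\varphi\le2/e<3/4$ on $[1,2]$, the Lipschitz property shows that (17) holds whenever $d(x)$ is below some absolute constant. By (15) and Lemma 4, it holds with conditional probability at least $1/2$ given the run up to $m$ operations earlier. So, except with probability $2^{-h}$, it holds at one of the times $s-hm,\dots,s-2m,s-m$.

Let $s'$ be the first such time, which is a stopping time. Put $\sigma'=\sigma(x(s'))$ and $r=(s-s')/n$. Then $r$ is an integer in $[h,h^2]$.

Suppose that at the start of one of the next $r$ cycles we have $|\chi|\le\alpha$ on an interval $[a,b]$ with $b\ge2a>0$. Keeping only the leaves of depth 3, or only those of depth 4, in (5), and using (16), we get

$$|\Phi_1\chi|\le\alpha-2\eta\quad\text{on }[8a,8b]\cup[16a,16b]=[8a,16b].$$

Apply Lemma 1, with $T=1$ and $\varepsilon=\eta$, on a grid of mesh $\eta/\sigma'$ in this interval. All characteristic functions after time $s'$ are $\sigma'$-Lipschitz. Hence, unless the approximation fails at a grid point, $|\chi|\le\alpha$ on $[8a,16b]$ at the end of the cycle.

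We start from $[1/\sigma',2/\sigma']$ and repeat this $r$ times. The total failure probability is at most $Ch^216^{h^2}e^{-c_1n}$. If there is no failure, then $|\chi_{x(s)}|\le\alpha$ on $[8^r/\sigma',2\cdot16^r/\sigma']$. Since $2^r\ge n^3$, the state $x(s)$ is then spread, with $\omega=8^r\sigma(x(s))/\sigma'\le\Omega$. Both exceptional probabilities are $o(n^{-3})$. ∎

The next step uses random swaps, as is usual for Littlewood–Offord problems, and Esseen's inequality [12]. This inequality states that for every real random variable $X$ and every $\Theta>0$,

$$P(|X|\le1/\Theta)\le\frac C\Theta\int_0^\Theta\big|E[e^{\mathrm i\theta X}]\big|\,d\theta .$$

**Lemma 6.** *If $u$ and $v$ are spread and $\pi$ is a uniformly random permutation, then*

$$P\Big(\Big|\sum_iu_iv_{\pi(i)}\Big|\le e^{-n^{1/4}}|u||v|\Big)\le Cn^{-3}.$$

**Proof.** Normalize so that $\sigma(u)=\sigma(v)=1$, and let $\omega_u,\omega_v$ be as in the definition of a spread vector. Put $\delta=(1-\alpha)/(2\Omega)$.

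Choose a maximal family of disjoint pairs $\{i,j\}$ with $|u_i-u_j|\ge\delta$, and let $P_0$ be its size. The unpaired values are within $\delta$ of each other, so

$$\alpha\ge|\chi_u(\omega_u)|\ge1-4P_0/n-\Omega\delta.$$

Hence $P_0\ge(1-\alpha)n/8$. The differences lie in $[\delta,2\sqrt n]$, which is covered by $O(h^2)$ intervals $[D,2D]$ with $D\ge\delta$. So there are $h$ disjoint pairs $\{i_l,j_l\}$ whose differences $d_l=|u_{i_l}-u_{j_l}|$ lie in one such interval.

Let $X=\sum_iu_iv_{\pi(i)}$. Swapping the two images of each pair independently with probability $1/2$ preserves the law of $\pi$. Therefore

$$\big|E[e^{\mathrm i\theta X}]\big|\le E\prod_{l=1}^h\Big|\cos\frac{\theta d_l\,(v_{\pi(i_l)}-v_{\pi(j_l)})}2\Big| .$$

Put $\Theta=n^3\omega_v/(2D)$. For $\theta\in[\omega_v/D,\Theta]$, each frequency $\xi=\theta d_l$ lies in $[\omega_v,n^3\omega_v]$. For independent uniform $I,J$ we then have

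$$E\big[\cos^2(\xi(v_I-v_J)/2)\big]=\tfrac12\big(1+|\chi_v(\xi)|^2\big)\le\tfrac12(1+\alpha^2).$$

Given the images of the earlier pairs, $(\pi(i_l),\pi(j_l))$ is within total variation distance $O(h/n)$ of $(I,J)$. Each factor in the product thus has conditional mean at most some constant $\alpha'<1$. Esseen's inequality gives

$$P(|X|\le1/\Theta)\le C\big(2n^{-3}+(\alpha')^h\big)=O(n^{-3}).$$

Finally, $1/\Theta\ge2\delta/(n^3\Omega)\ge e^{-C\log^4n}$. For large $n$ this exceeds $ne^{-n^{1/4}}=e^{-n^{1/4}}|u||v|$. ∎

We can now bound the total size of the drops. A large drop is charged to many earlier times, in proportion to its size. Each time is charged at most $n$ times, because every charge lowers the rank of a matrix product.

**Lemma 7.** *Consider a peak run whose peak is at a uniformly random agent, and let $\Delta_k=\log(|x(k-1)|/|x(k)|)$. Then*

$$\limsup_{N\to\infty}\frac1N\sum_{k=1}^NE[\Delta_k;\,\Delta_k>\log2]\le Cn^{-7/4}.$$

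**Proof.** Let $\ell=n^{1/4}$. By (2), drops with $\log2<\Delta_k\le2\ell$ contribute at most $4n^{-7/4}$. It remains to treat the larger ones.

Write $B_{s,k}=A_k\cdots A_{s+1}$, with $B_{s,s}=\mathrm{Id}$. Each $A_{ij}$ differs from an integer matrix by half an integer matrix of rank at most one, so all its minors lie in $\frac12\mathbb Z$. By the Cauchy–Binet formula, all minors of $B_{s,k}$ lie in $2^{-(k-s)}\mathbb Z$.

The product of the nonzero singular values of a matrix is at least the absolute value of any minor whose order is the rank. For $B_{s,k}$ this product is therefore at least $2^{-(k-s)}$. All singular values are at most 1, so each nonzero one is at least $2^{-(k-s)}$. Thus

$$2^{-(k-s)}\operatorname{dist}(x(s),\ker B_{s,k})\le|x(k)|\le\operatorname{dist}(x(s),\ker B_{s,k}). \tag{18}$$

Call a pair $0\le s<k\le N$ *linked* if $\Delta_k>\ell+k-s$. We make three observations.

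First, if $\Delta_k>2\ell$, then $k$ is linked to at least $\Delta_k-\ell-1\ge\Delta_k/3$ earlier times $s$. The restriction $s\ge0$ excludes none of them, since $\Delta_k\le k+\ell$ by (15).

Second, each $s$ is linked to at most $n$ later times $k$. Indeed, if $\ker B_{s,k-1}=\ker B_{s,k}$, then (18) gives $\Delta_k\le k-s$. So at every linked $k$ the increasing sequence of kernels gains a dimension.

Third, if $(s,k)$ is linked, then (18) gives

$$\operatorname{dist}(x(s),\ker B_{s,k})\le2^{k-s}e^{-\Delta_k}|x(k-1)|\le e^{-\ell}|x(s)|.$$

The vector $u(s)=B_{s,N}^T(e_1-\mathbf 1/n)$ is orthogonal to $\ker B_{s,N}$, which contains $\ker B_{s,k}$. Consequently

$$|\langle u(s),x(s)\rangle|\le e^{-\ell}\,|u(s)|\,|x(s)| . \tag{19}$$

Counting the linked pairs in two ways, we obtain

$$\sum_{k=1}^N\Delta_k\mathbf 1_{\Delta_k>2\ell}\le3n\cdot\#\{s<N:\text{ (19) holds}\}.$$

The matrices $A_k$ are symmetric, independent and identically distributed. So $u(s)$ is distributed as the state of a peak run at time $N-s$, and it is independent of $x(s)$. The law of $x(s)$ is invariant under permutations. By Lemmas 5 and 6, (19) has probability $O(n^{-3})$ whenever $n^2\le s\le N-n^2$. Taking expectations, dividing by $N$ and letting $N\to\infty$, we see that the large drops contribute $O(n^{-2})$. ∎

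### 3.6 The Almost Sure Rate

For the existence of the rate we use the theorem of Furstenberg and Kesten [14]. For a product of $k$ independent, identically distributed bounded matrices, it says that $k^{-1}$ times the logarithm of the norm converges almost surely to a constant in $[-\infty,\infty)$.

**Theorem 3.** *For every $n$ that is not a power of two there is a finite constant $\lambda_n$ such that, for all data, almost surely either $\mathrm{Var}_k=0$ for some $k$ or*

$$\lim_{k\to\infty}\frac1k\log\mathrm{Var}_k=\lambda_n .$$

*The first alternative has probability zero for peak runs and for Lebesgue-almost all data. As $n\to\infty$ through integers that are not powers of two,*

$$\lambda_n=-\frac1n-\frac{2\sqrt2\,(1-\log2)}{3\sqrt\pi}\,\frac1{n^{3/2}}+o(n^{-3/2}).$$

**Proof.** Let $2^j<n<2^{j+1}$. Any $2^j$ agents can equalize their values by averaging along the edges of a hypercube, one direction after another. Let the first $2^j$ agents do so, and then the last $2^j$. Afterwards the first $n-2^j$ agents share one value and the others share another. So this sequence of operations maps $V$ into a line.

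Almost surely the sequence occurs in the run. From then on the restriction of $B_{0,k}$ to $V$ has rank at most one, and by (15) exactly one. Its kernel no longer changes. Hence there is a random unit linear functional $f$ on $V$ such that

$$|B_{0,k}x|=|f(x)|\cdot\big\|B_{0,k}|_V\big\|$$

for all $x\in V$ and all large $k$. The two alternatives now follow from the Furstenberg–Kesten theorem, according to whether $f(x(0))$ vanishes. It does not vanish for peak runs by (15), nor for almost all data by Fubini's theorem.

To find $\lambda_n$ we use the run of Lemma 7. By (15), $\lambda_n$ is finite, and bounded convergence gives $N^{-1}E[\log M_N]\to\lambda_n-\log\rho$. Let $H(z)=E[\log Y(z)]$. By Jensen's inequality, $H(z)-\log|z|^2$ lies between $E[\log W]$ and $0$. Hence

$$\lambda_n-\log\rho=\lim_{N\to\infty}\frac1N\sum_{k=0}^{N-1}E\big[H(z(k+1))-H(z(k))\big]. \tag{20}$$

The increments do not depend on the scale of the state. So let $z$ be a reachable state rescaled to $|z|=1$, and put $z'=\rho^{-1/2}Az$ and $\Delta=-\log|Az|$. By (15), $\Delta$ is finite. Frullani's integral for the logarithm gives

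$$E[H(z')]-H(z)=-\int_0^\infty\Big(E\big[F(\sqrt{2\theta}\,z')\big]-F(\sqrt{2\theta}\,z)\Big)\frac{d\theta}\theta .$$

By Lemma 2 and (7), the integral over $\theta\le n$ equals $n^{-3/2}\beta_0(z)+O(n^{-7/4}\log n)$.

For $\theta>n$, the term $F(\sqrt{2\theta}z)$ contributes $O(n^{-2})$. By (7), the other term contributes at most the expectation of

$$\int_n^\infty\varphi\big(\sqrt{2\theta}\,e^{-\Delta}\big)\frac{d\theta}\theta .$$

This integral is $O(n^{-2})$ if $\Delta\le\log2$, and it never exceeds $C+2\Delta$. Therefore

$$E[H(z')]-H(z)=-n^{-3/2}\beta_0(z)+O(n^{-7/4}\log n)+O\big(E[\Delta;\Delta>\log2]\big).$$

We insert this in (20). By Lemma 7, the last term contributes $O(n^{-7/4})$. The run never reaches zero, so Lemma 4 applied from time $k-m$, together with Lemma 3, gives $E[\beta_0(z(k))]=\gamma+o(1)$ uniformly in $k\ge m$. We conclude that

$$\lambda_n=\log\rho-(\gamma+o(1))n^{-3/2},$$

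and $\log\rho=-1/n+O(n^{-2})$. ∎

If only distinct agents are selected, as in [9], the rate is multiplied by $n/(n-1)$ and has the same expansion. The consensus time of [4], which for this model is $-2/\lambda_n$, equals $2n-(2\gamma+o(1))\sqrt n$ when $n$ is not a power of two.

## 4 An Illustrative Example: Three Data Sets

The experiments in [15] use Gaussian data, half-half data (zeros and ones in equal numbers) and peak data (a single nonzero value). Equation (1) predicts the same relative reduction of variance for all three. The following criterion tells us when a single run agrees with this prediction.

**Corollary 1.** *Consider any sequence of nonconstant data, and let $k_n\ge m$. Then $M_{k_n}\to1$ in probability if and only if $\max_ip_i\to0$ and $k_n=o(n^{3/2})$. Moreover, $M_{k_n}\to0$ in probability if and only if $k_n/n^{3/2}\to\infty$.*

**Proof.** By passing to subsequences we may assume that the ordered shares converge and that $k_n/n^{3/2}\to t\in[0,\infty]$. If $t=\infty$, Theorem 1 gives $E[M_{k_n}^{1/2}]\to0$, because $\Psi(1/2)<0$. If $t<\infty$, Theorem 2 gives the strictly positive limit $Y_\infty\mathcal E_t$. Its two factors are independent and have mean one. So it equals 1 almost surely exactly when both are constant, that is, when $p_1^\infty=0$ and $t=0$. ∎

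For half-half data we have $p_i=1/n$, and for Gaussian data $\max_ip_i\to0$ in probability. In both cases $Y_\infty=1$. A typical run therefore follows (1) until the number of cycles is of order $\sqrt n$. On that scale the ratio $M_k$ behaves like $\mathcal E_t$, and beyond it the variance is negligible compared with its expectation.

For peak data $p_1=1-1/n$, so $Y_\infty=W$. For $m\le k=o(n^{3/2})$, the ratio $E[\mathrm{Var}_k]/\mathrm{Var}_k$ thus converges to a chi-square variable with three degrees of freedom. In the limit, about 80 percent of the runs have a smaller variance than (1) predicts, and the median variance is about 0.42 times the prediction.

## 5 Summary and Conclusions

We have extended the formula of [15] for the expected variance to a description of the variance itself in large networks. Its moments of order below $3/2$ are governed by $\Psi$, and its fluctuations over $\sqrt n$ cycles by a $3/2$-stable process. When $n$ is not a power of two, almost every run that does not reach the exact mean reduces the variance, in the long term, by the factor $\exp\{1+(\gamma+o(1))/\sqrt n\}$ per cycle. The corresponding factor for the expectation is $\exp\{1+O(1/n)\}$.

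All three results rest on one estimate for a single operation, valid in every state (Lemma 2). The almost sure rate also needs a bound on sudden drops (Lemma 7). The results are asymptotic in $n$, and we have not given explicit bounds on the $o(1)$ terms.
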